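\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{\Large\bf Multimodality of the Likelihood for the Common Mean of
Several High-Dimensional Normal Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The null hypothesis in the $k$-sample Behrens-Fisher problem states that $k$ normal populations in $\mathbb R^p$, with unrestricted covariance matrices, have the same mean. Suppose it is true, $k$ is fixed, and the sample sizes grow at comparable rates, the smallest being $n$. We determine how large $p/n$ can be if the likelihood is to remain asymptotically unimodal for every $k$ and all covariance matrices. The critical ratio is $c_*\approx0.8237$. Below it, the likelihood equations have a unique real solution with probability tending to one. If $p/n\to c\in(c_*,1)$ and $k$ is large enough, then for equal sample sizes and a suitable fixed variance ratio there are at least two local maxima with probability tending to one. Three samples suffice if $c\ge0.95$. For suitable covariance matrices and $c$ close to one, three samples produce arbitrarily many local maxima.
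\end{abstract}

\section{Introduction}

In the $k$-sample Behrens-Fisher problem one observes independent samples of sizes $n_1,\dots,n_k$ from the distributions $N_p(\mu_j,\Sigma_j)$ and tests
\[
H_0:\mu_1=\dots=\mu_k,
\]
the matrices $\Sigma_j$ being unknown and unrestricted. The likelihood function of the null model can have several local maxima. For $k=2$ and $p=1$, \citet{sugiura} found this to be rare in simulations under $H_0$. \citet{drton} proved that its null probability tends to zero, and asked for extensions to more complicated models. \citet{buot} obtained the same conclusion for two samples in any fixed dimension, and counted the complex solutions to the likelihood equations for all $k$ and $p$. \citet{belloni} gave an algorithm that finds the global maximum for two samples, and ran it in dimensions up to $1000$. None of these results says whether a correctly specified likelihood remains unimodal when $p$ grows with the sample sizes.

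We show that Drton's theorem extends to every fixed number of samples of comparable sizes, uniformly in the covariance matrices, if $\limsup p/\min_jn_j$ is less than a constant $c_*\approx0.8237$ (Theorem~\ref{thm:unique}). This constant cannot be increased. If the samples have equal size $n$, $p/n\to c\in(c_*,1)$, and $k$ is large enough, then the null probability of multimodality can tend to \emph{one} (Theorem~\ref{thm:two}). In the example, one population has covariance matrix $\gamma^2I$ and the others have covariance matrix $I$, with $\gamma$ not depending on $n$. For instance, one may take
\[
k=3,\qquad p/n\to0.95,\qquad \Sigma_1=I/113,\qquad \Sigma_2=\Sigma_3=I.
\]
With other choices of $\Sigma_1$ and with $c$ close to one, three samples give as many local maxima as desired (Theorem~\ref{thm:many}). The proofs have two parts. We first approximate the likelihood, reduced to a function of $k$ weights, by a non-random function (Proposition~\ref{prop:approx}). We then decide when this function can have a critical point that is not a minimum.

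Thus correct specification does not protect against local maxima in high dimension, even when all empirical covariance matrices have bounded condition numbers. The constant $c_*$ is sharp for a statement that covers all $k$. For one given $k\ge3$ and equal sample sizes, our results place the critical ratio between $c_*$ and $0.95$ but do not determine it.

\section{Reducing the likelihood equations}

\subsection{A function of $k$ weights}

Let $k\ge2$ and $n=\min_jn_j>p$. Write $\bar X_j$ and $\hat\Sigma_j$ for the mean and the empirical covariance matrix, with divisor $n_j$, of the $j$th sample. Almost surely all $\hat\Sigma_j$ are positive definite. For a given common mean $\mu$, the likelihood equations for $\Sigma_j$ have the unique solution $\hat\Sigma_j+(\bar X_j-\mu)(\bar X_j-\mu)'$, which is the partial maximizer. As in \citet{buot}, substituting it leaves the problem of minimizing
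\begin{equation}\label{eq:profile}
\sum_jn_j\log q_j(\mu),\qquad
q_j(\mu)=1+(\bar X_j-\mu)'\hat\Sigma_j^{-1}(\bar X_j-\mu).
\end{equation}
For weights $\lambda\in(0,\infty)^k$ define
\[
\hat\Phi(\lambda)=\min_\mu\sum_j\lambda_jq_j(\mu),\qquad
\hat F(\lambda)=\hat\Phi(\lambda)-\sum_jn_j\log\lambda_j.
\]
Since $\hat\Phi(\lambda)\ge\sum_j\lambda_j$, the sublevel sets of $\hat F$ are compact. The following reduction is close to the lifting of \citet{belloni} and to the ridgeline that \citet{ray} use for normal mixtures.

\begin{lemma}\label{lem:reduce}
The real solutions to the likelihood equations are in bijection with the critical points of $\hat F$. Local maxima of the likelihood correspond to local minima of $\hat F$.
\end{lemma}

\begin{proof}
Consider $H(\mu,\lambda)=\sum_j[\lambda_jq_j(\mu)-n_j\log\lambda_j]$. When either argument is fixed, $H$ has exactly one critical point in the other. This point is the minimizer and depends smoothly on the fixed argument. Hence both partial minimizations preserve critical points and local minima. One yields $\hat F$, and the other yields (\ref{eq:profile}) plus a constant.
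\end{proof}

\subsection{A non-random approximation}

From now on $H_0$ is true, and we take the true mean to be zero. Limits are along sequences for which
\begin{equation}\label{eq:regime}
k\text{ is fixed},\qquad n\to\infty,\qquad \max_jn_j=O(n),\qquad \limsup p/n<1.
\end{equation}
The true matrices $\Sigma_j$ are positive definite and may vary arbitrarily with $n$. Constants $C$ and error terms are uniform in these matrices and in the weights.

For $\theta\in\mathbb R^k$ put $t_j=e^{\theta_j}$, $T=\sum_jt_j\Sigma_j^{-1}$ and
\[
W_j=t_jT^{-1/2}\Sigma_j^{-1}T^{-1/2},\qquad
\kappa_j=\frac{\tr W_j}{p},\qquad
m_j=1-\frac{p}{n_j}(1-\kappa_j).
\]
Then $\sum_jW_j=I$ and $1-p/n\le m_j\le1$. We parametrize the weights by
\begin{equation}\label{eq:param}
\lambda_j=t_jm_j,\qquad j=1,\dots,k.
\end{equation}
To see that this is possible, note that $\partial\kappa_j/\partial\theta_l=\kappa_j1_{\{j=l\}}-\tr(W_jW_l)/p$. The Jacobian of $\theta\mapsto\log\lambda$ therefore has unit row sums and non-positive off-diagonal entries. It is invertible, and its inverse has norm at most one on $\ell_\infty$. The map is proper because $\log\lambda-\theta$ is bounded, so it is a diffeomorphism of $\mathbb R^k$. Higher derivatives of $\kappa_j$ are signed sums of normalized traces of products of the $W_l$. Hence the map and its inverse have uniformly bounded derivatives of each positive order.

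Using (\ref{eq:param}), we regard functions of $\lambda$ as functions of $\theta$ and conversely. Define
\[
\Phi=\sum_jt_j,\qquad F=\Phi-\sum_jn_j\log\lambda_j
=\sum_j\big(t_j-n_j\theta_j-n_j\log m_j\big).
\]

\begin{proposition}\label{prop:approx}
Assume $H_0$ and (\ref{eq:regime}), and let $\delta>0$. With probability tending to one, uniformly in $\Sigma_1,\dots,\Sigma_k$, the function $\hat F-F$ and its first and second partial derivatives in $\theta$ are bounded in absolute value by $\delta\sum_j\lambda_j$ on all of $\mathbb R^k$.
\end{proposition}

Step 2 of the proof is the leave-one-out argument of \citet{silverstein}. Its fixed point equation is the one known for sums of Wishart matrices \citep{couillet}. The additional point here is uniformity in the weights with no bound on the $\Sigma_j$.

\begin{proof}
We have $\hat F-F=\hat\Phi-\Phi$, which is homogeneous of degree one in $\lambda$. In Steps 1--3 we may thus assume $\sum_j\lambda_j=1$.

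\emph{Step 1: Concentration.} Let $\xi_j=\Sigma_j^{-1/2}\bar X_j$, and let $\xi_\lambda\in\mathbb R^{kp}$ have blocks $\sqrt{\lambda_j}\,\xi_j$. Let $S$ be block diagonal with blocks $S_j=\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}$. Let $\Pi=\Pi_\lambda$ be the orthogonal projection onto
\[
\mathcal L(\lambda)=\big\{(\sqrt{\lambda_j}\,\Sigma_j^{-1/2}\mu)_{j\le k}:\mu\in\mathbb R^p\big\},
\]
put $\Pi^\perp=I-\Pi$, and let the columns of $U$ be an orthonormal basis of $\mathcal L(\lambda)^\perp$. The formula for a generalized least squares residual gives, with $B=U'SU$,
\begin{equation}\label{eq:gls}
\hat\Phi(\lambda)-\sum_j\lambda_j=\xi_\lambda'UB^{-1}U'\xi_\lambda
=\xi_\lambda'\Pi^\perp(\Pi^\perp S\Pi^\perp+\Pi)^{-1}\Pi^\perp\xi_\lambda.
\end{equation}

We may write $n_jS_j=Z_j'Z_j$, where the $(n_j-1)\times p$ matrices $Z_j$ and the vectors $\sqrt{n_j}\,\xi_j$ have independent standard normal entries. For $N\ge p$, the singular values of an $N\times p$ standard normal matrix are within $\sqrt p+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ \citep[Theorem~II.13]{davidson}. So the event
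\[
\mathcal G=\{\|S\|,\ \|S^{-1}\|,\ |\xi_1|,\dots,|\xi_k|\le C\}
\]
fails with probability exponentially small in $n$.

Split $U$ into blocks $U_j$ of $p$ rows, so that $\sum_jU_j'U_j=I$, and put
\[
\hat e_j=\tr(U_j'U_jB^{-1})/n_j.
\]
On $\mathcal G$, both $\hat\Phi(\lambda)$ and $\hat e_j$ are bounded and $C/\sqrt n$-Lipschitz functions of the standard normal entries. Extend them to the whole space with the same Lipschitz constant and apply Gaussian concentration. Each is then within any fixed distance of a non-random number, except with exponentially small probability. Denote this number for $\hat e_j$ by $e_j\in[0,C]$.

\emph{Step 2: One weight vector.} The matrix $B$ is a sum of independent terms $ww'$, with $n_j-1$ vectors $w\sim N(0,U_j'U_j/n_j)$ for each $j$. Let $B_w=B-ww'$. For a non-random matrix $K$ of bounded norm, the Sherman-Morrison formula gives
\[
\tr K=\sum_ww'B^{-1}Kw=\sum_w\frac{w'B_w^{-1}Kw}{1+w'B_w^{-1}w}.
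\]
By the singular value bound, all $\|B_w^{-1}\|$ are at most $C$, except with exponentially small probability. Given such a $B_w$, both Gaussian quadratic forms are within any fixed distance of their conditional means, again except with exponentially small probability. Replacing $B_w$ by $B$ in these means changes them by $O(1/n)$. A union bound over $w$ yields
\[
\tr K=\tr(\bar BB^{-1}K)+o_P(n),\qquad \bar B=\sum_j\frac{U_j'U_j}{1+e_j}.
\]
The choice $K=U_j'U_j\bar B^{-1}$ shows that $n_je_j=\tr(U_j\bar B^{-1}U_j')+o(n)$.

Put $\tilde t_j=\lambda_j(1+e_j)$, and let $\tilde\kappa_j,\tilde m_j$ be the values of $\kappa_j,m_j$ at $t=\tilde t$. The matrix with blocks $U_j/\sqrt{1+e_j}$ has column space $\mathcal L(\tilde t)^\perp$. The trace of the $j$th diagonal block of the projection onto this space is
\[
\tr(U_j\bar B^{-1}U_j')/(1+e_j)=p(1-\tilde\kappa_j).
\]
Hence $\tilde m_j=1/(1+e_j)+o(1)$, that is, $\tilde t_j\tilde m_j=\lambda_j(1+o(1))$. Since $\theta$ is a Lipschitz function of $\log\lambda$, we get $\Phi(\lambda)=\sum_j\tilde t_j+o(1)$. On the other hand, conditioning on $S$ in (\ref{eq:gls}) gives
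\[
\hat\Phi(\lambda)=\sum_j\lambda_j(1+\hat e_j)+o_P(1)=\sum_j\tilde t_j+o_P(1).
\]
Together with Step 1, this shows that for each $\delta>0$ there is $\delta'>0$ such that, for large $n$,
\begin{equation}\label{eq:pointwise}
\sup_\lambda P\big(|\hat\Phi(\lambda)-\Phi(\lambda)|>\delta\big)\le e^{-\delta'n}.
\end{equation}

\emph{Step 3: All weight vectors.} We claim that, at any fixed accuracy in operator norm, the family $\{\Pi_\lambda\}$ has a net of size polynomial in $p$. By the Cauchy-Binet formula,
\[
\det\Big(\sum_j\lambda_j\Sigma_j^{-1}\Big)=\sum_{i\in\mathcal I}\beta_i\lambda^i,\qquad\beta_i>0,
\]
for a set $\mathcal I$ of at most $(p+1)^k$ multi-indices. Let $\pi_\lambda$ be the probability vector proportional to $(\beta_i\lambda^i)$. The product of the cosines of the principal angles between $\mathcal L(\lambda)$ and $\mathcal L(\bar\lambda)$ is
\[
\frac{\det\big(\sum_j(\lambda_j\bar\lambda_j)^{1/2}\Sigma_j^{-1}\big)}
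{\det\big(\sum_j\lambda_j\Sigma_j^{-1}\big)^{1/2}\det\big(\sum_j\bar\lambda_j\Sigma_j^{-1}\big)^{1/2}}
=\sum_i\sqrt{\pi_\lambda(i)\pi_{\bar\lambda}(i)}
\ge1-\tfrac12\|\pi_\lambda-\pi_{\bar\lambda}\|_1.
\]
As $\|\Pi_\lambda-\Pi_{\bar\lambda}\|$ is the sine of the largest angle, its square is at most $\|\pi_\lambda-\pi_{\bar\lambda}\|_1$.

Given $\lambda$, let $i_0$ maximize $\pi_\lambda$ and let $\mathcal I_0=\{i:\pi_\lambda(i)\ge\delta\pi_\lambda(i_0)/|\mathcal I|\}$. The pair $(i_0,\mathcal I_0)$ is determined by the signs of at most $2|\mathcal I|^2$ affine functions of $\log\lambda\in\mathbb R^k$, so it takes polynomially many values. For a fixed pair, the vector with entries $\log[\pi_\lambda(i)/\pi_\lambda(i_0)]$, $i\in\mathcal I_0$, lies in an affine space of dimension at most $k$ and has maximum norm at most $\log(|\mathcal I|/\delta)$. For small $\delta$, these vectors split into at most $[C\log(|\mathcal I|/\delta)/\delta]^k$ classes of diameter $\delta$ in that norm. Indices outside $\mathcal I_0$ have total probability at most $\delta$, so $\|\pi_\lambda-\pi_{\bar\lambda}\|_1\le C\delta$ within a class. This proves the claim.

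There is consequently a non-random set of polynomially many weight vectors such that every $\lambda$ has a neighbour $\bar\lambda$ in it with
\[
\max_j|\lambda_j^{1/2}-\bar\lambda_j^{1/2}|+\|\Pi_\lambda-\Pi_{\bar\lambda}\|\le\delta.
\]
On $\mathcal G$, (\ref{eq:gls}) gives $|\hat\Phi(\lambda)-\hat\Phi(\bar\lambda)|\le C\delta$. By (\ref{eq:pointwise}), the non-random numbers $\Phi(\lambda)$ and $\Phi(\bar\lambda)$ then differ by at most $(C+2)\delta$ for large $n$. A union bound over the set shows that $\sup_\lambda|\hat\Phi-\Phi|\to0$ in probability.

\emph{Step 4: Derivatives.} Let $I_j$ be the projection onto the $j$th block of $\mathbb R^{kp}$. The derivatives of $\xi_\lambda$ and $\Pi$ with respect to $\log\lambda_j$ are $I_j\xi_\lambda/2$ and $(\Pi^\perp I_j\Pi+\Pi I_j\Pi^\perp)/2$. By (\ref{eq:gls}), the third derivatives of $\hat\Phi$ in $\theta$ are thus at most $C\sum_j\lambda_j$ on $\mathcal G$. The same holds for $\Phi$. If a function is bounded by $\delta\le1$ on a unit ball and has bounded third derivatives there, then Taylor's formula with step $\delta^{1/3}$ bounds its first two derivatives at the centre by $C\delta^{1/3}$. Since $\sum_j\lambda_j$ varies by a bounded factor on a unit ball, the result follows.
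\end{proof}

\subsection{The Hessian and the critical ratio}

Fix $\theta$ and a direction $v\in\mathbb R^k$. Put $a_j=n_j/p$, $g_j=1/m_j=a_j/(a_j-1+\kappa_j)$ and
\[
Y=\sum_jv_jW_j,\qquad d_j=\frac1p\tr W_j(v_jI-Y),\qquad b_j=\frac1p\tr W_j(v_jY-Y^2).
\]
Expanding $\kappa_j(\theta+sv)=e^{sv_j}\tr[W_j(\sum_le^{sv_l}W_l)^{-1}]/p$ at $s=0$ shows that its first derivative is $d_j$ and its second is $\sum_lv_l^2\,\partial\kappa_j/\partial\theta_l-2b_j$. Moreover, $\partial F/\partial\theta_l=t_l-n_l-p\sum_jg_j\,\partial\kappa_j/\partial\theta_l$. It follows that
\begin{equation}\label{eq:hessian}
v'(\nabla^2F)v=\sum_jv_j^2\frac{\partial F}{\partial\theta_j}+p\,Q(v),\qquad
Q(v)=\sum_j\Big(a_jv_j^2+\frac{g_j^2d_j^2}{a_j}+2g_jb_j\Big).
\end{equation}
At a critical point the Hessian is thus given by $pQ$. Whether $Q$ can be negative is decided by a quintic polynomial.

\begin{definition}
Let
\[
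\Gamma(\eps,h)=\eps\big[(\eps+h)^2+h^2(1-h)^2\big]-2h^3(1-h)(\eps+h).
\]
Let $\eps_*$ be the supremum of those $\eps>0$ for which $\Gamma(\eps,h)<0$ for some $h\in(0,1)$. The critical ratio is $c_*=1/(1+\eps_*)$.
\end{definition}

With $M=\eps+h$ and $V=h(1-h)$, define
\[
R(\alpha,h)=\frac{2(\alpha-1/\eps)}{V}+\frac{2(\alpha+1/\eps)}{M}-\alpha^2.
\]
This function is convex in $h$ if $\alpha\ge1/\eps$. Its maximum over $\alpha$ is attained at $\alpha(h)=1/V+1/M$, and
\begin{equation}\label{eq:Rmax}
R(\alpha(h),h)=\frac{\Gamma(\eps,h)}{\eps M^2V^2}.
\end{equation}

\begin{lemma}\label{lem:constant}
The polynomial $\Gamma(\eps,\cdot)$ takes a negative value in $(0,1)$ if $0<\eps<\eps_*$, and is positive on $[0,1]$ if $\eps>\eps_*$. Moreover, $0.214<\eps_*<0.2141$, so that $0.82365<c_*<0.82373$.
\end{lemma}

\begin{proof}
Since $M>V$, the ratio $\Gamma/M=\eps(M+V^2/M)-2h^3(1-h)$ is strictly increasing in $\eps$. Also, $\Gamma>0$ at $h=0$ and $h=1$. This gives the first assertion. The lower bound holds because $\Gamma(0.214,0.71)<-3\cdot10^{-5}$. For $\eps=0.2141$, the function $R(5.94,\cdot)$ exceeds $0.009$ at $h=0.71$ and has derivative in $(0,0.3)$ there. Its second derivative exceeds $81$ on $(0,1)$. It is therefore at least $0.009-0.3^2/162>0$ throughout, and (\ref{eq:Rmax}) gives the upper bound.
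\end{proof}

At $\eps=\eps_*$ the quintic has a multiple root in $(0,1)$, so $\eps_*$ is a zero of its discriminant.

\begin{proposition}\label{prop:positive}
For every $c<c_*$ there is $\delta>0$ with the following property. If $p/n_j\le c$ for all $j$, then $Q(v)\ge\delta\sum_ja_jv_j^2$ for all $\theta$, $v$ and $\Sigma_1,\dots,\Sigma_k$.
\end{proposition}

\begin{proof}
After increasing $c$, we may assume that $\eps=1/c-1$ lies in $(\eps_*,0.2141)$. Put $a=1+\eps$ and $G=a/\eps$. Then $a_j\ge a$, $g_j\le G$ and $4.67<1/\eps<4.68$. We use three facts:
\[
\sum_jd_j=0,\qquad \sum_jb_j=0,\qquad
b_j=v_jd_j-\frac1p\tr W_j(v_jI-Y)^2\le v_jd_j-\frac{d_j^2}{\kappa_j}.
\]
The last is the Cauchy-Schwarz inequality. Let $A\ge G$. By the second fact we may replace $2g_jb_j$ in $Q$ by $-2(A-g_j)b_j$. Applying the third and completing the square gives
\begin{equation}\label{eq:square}
Q(v)\ge\sum_ja_j\Big(v_j-\frac{(A-g_j)d_j}{a_j}\Big)^2
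+\sum_j\Big(\frac{2(A-G)}{\kappa_j}+f(A,a_j,\kappa_j)\Big)d_j^2,
\end{equation}
where
\[
f(A,u,h)=\frac{2}{u-1+h}\Big(A+\frac{u}{u-1}\Big)+\frac2h\Big(G-\frac{u}{u-1}\Big)-\frac{A^2}{u}.
\]
The quantity $\sum_ja_jv_j^2$ is at most twice the first sum in (\ref{eq:square}) plus $2A^2\sum_jd_j^2$. So it suffices to find $A\in[G,6.04a]$ for which the second sum is at least $\sum_jd_j^2$ times a positive constant depending only on $c$.

For $u\ge a$, the function $f$ is concave in $A$ and decreasing in $h$. The derivative $\partial f/\partial u$ has the sign of
\begin{equation}\label{eq:sign}
A^2m^2-2A+2(1-h)/h,\qquad m=1-(1-h)/u\ge h.
\end{equation}
This is positive if $h\ge0.64$ and $A\ge G$, because $G>5$. Hence
\begin{equation}\label{eq:f1}
f(G,u,h)\ge f(G,a,0.64)=G\Big(\frac4{\eps+0.64}-\frac1\eps\Big)>0
\qquad(u\ge a,\ h\le0.64).
\end{equation}
Expression (\ref{eq:sign}) is also positive for $h=0.36$ and $A=6.04a$, since then $m>0.472$ and $7.33<A<7.34$. Hence
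\begin{equation}\label{eq:f2}
f(6.04a,u,h)\ge a\Big(\frac{2(6.04+1/\eps)}{\eps+0.36}-6.04^2\Big)>0.8
\qquad(u\ge a,\ h\le0.36).
\end{equation}

\emph{Case (i): All $\kappa_j\le0.64$.} Take $A=G$ and apply (\ref{eq:f1}).

\emph{Case (ii): Some $\kappa_j$, say $\kappa_1$, exceeds $0.64$.} Put $h=\min(\kappa_1,0.72)$ and $A=a\alpha(h)$. On $[0.64,0.72]$ the convex function $\alpha$ lies between $5$ and $6.04$, so $G\le A\le6.04a$. For $j>1$ we have $\kappa_j<0.36$. By (\ref{eq:f1}), (\ref{eq:f2}) and concavity in $A$, it follows that $f(A,a_j,\kappa_j)\ge\delta_1$ for a constant $\delta_1>0$. By (\ref{eq:sign}), $f(A,a_1,\kappa_1)\ge f(A,a,\kappa_1)$. Finally, $\sum_jd_j=0$ implies $\sum_{j>1}d_j^2/\kappa_j\ge d_1^2/(1-\kappa_1)$. The second sum in (\ref{eq:square}) is thus at least
\[
aR(\alpha(h),\kappa_1)\,d_1^2+\delta_1\sum_{j>1}d_j^2.
\]
If $\kappa_1>0.72$, then $6\le\alpha(h)\le6.04$, and the derivative of the convex function $R(\alpha(h),\cdot)$ at $0.72$ is at least
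\[
\frac{2\cdot1.32\cdot0.44}{0.2016^2}-\frac{2\cdot10.72}{0.934^2}>0.
\]
So $R(\alpha(h),\kappa_1)\ge R(\alpha(h),h)$ for every $\kappa_1>0.64$. By (\ref{eq:Rmax}) and Lemma~\ref{lem:constant}, the right-hand side has a positive minimum over $h\in[0.64,0.72]$.
\end{proof}

\section{Large-sample results}

We first treat ratios below $c_*$.

\begin{theorem}\label{thm:unique}
Suppose $H_0$ is true, $k$ is fixed, $n=\min_jn_j\to\infty$ and $\max_jn_j=O(n)$. If $\limsup p/n<c_*$, then with probability tending to one, uniformly in $\Sigma_1,\dots,\Sigma_k$, the likelihood equations have exactly one real solution.
\end{theorem}

\begin{proof}
At a critical point of $\hat F$, homogeneity of $\hat\Phi$ gives $\hat\Phi=\sum_jn_j$, so $\sum_j\lambda_j=O(n)$. By Proposition~\ref{prop:approx}, we have $\nabla F=o_P(n)$ and $\nabla^2\hat F=\nabla^2F+o_P(n)$ at all critical points of $\hat F$ simultaneously. By (\ref{eq:hessian}) and Proposition~\ref{prop:positive}, the smallest eigenvalue of $\nabla^2\hat F$ at these points is at least $\delta n-o_P(n)$. With probability tending to one, every critical point is therefore a non-degenerate minimum.

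A smooth function on $\mathbb R^k$ with this property and with compact sublevel sets has exactly one critical point \citep{makelainen}. Indeed, the basins of attraction under gradient descent partition $\mathbb R^k$ into open sets. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

For two samples of equal size, the same proof works whenever $p/n\le c<1$. By symmetry and scaling, let $v_1=1\ge|v_2|$. Then $d_1=(1-v_2)\tr(W_1W_2)/p$ and $|b_1|\le d_1$. The numbers $r_j=g_jd_1/a_1$ lie in $[0,c(1-v_2)]$, and so
\[
Q(v)/a_1\ge v_2^2+(1-|r_1-r_2|)^2
\]
is bounded away from zero. A counterexample with equal sample sizes and $c<1$ thus needs at least three samples. We construct examples by letting one population differ from all the others.

\begin{proposition}\label{prop:criterion}
Suppose $H_0$ is true, $k$ is fixed, $n_1=\dots=n_k=n\to\infty$ and $p/n\to c\in(0,1)$. Let $\Sigma_2=\dots=\Sigma_k$, and let the empirical distribution of the eigenvalues of $\Sigma_2^{-1}\Sigma_1$ converge weakly to a probability measure $\nu$ on $(0,\infty)$. Put $\eps=1/c-1$, $x(z)=\int zs/(1+zs)\,d\nu(s)$ and
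\[
E(z)=k\log(1+z)-(k-1)\log z-(k-1)\log\big((k-1)\eps+x(z)\big)-\log\big(1+\eps-x(z)\big).
\]
If there are points $0<z_0<\dots<z_{2J}$ with
\[
E(z_{2l-1})<\min\{E(z_{2l-2}),E(z_{2l})\},\qquad l=1,\dots,J,
\]
then the likelihood has at least $J$ local maxima with probability tending to one.
\end{proposition}

\begin{proof}
Since $\lambda_j\le t_j$, Proposition~\ref{prop:approx} places $\hat F$ between the two functions
\[
F_\pm=(1\pm\delta)\sum_jt_j-n\sum_j\log t_j-n\sum_j\log m_j
\]
with probability tending to one. Let $z=(t_2+\dots+t_k)/t_1$. The number $1-\kappa_1$ depends on $t$ only through $z$, and converges to $x(z)$. It is divided among $\kappa_2,\dots,\kappa_k$ in proportion to $t_2,\dots,t_k$. By concavity of the logarithm, the minimum of $F_\pm$ for fixed $z$ has $t_2=\dots=t_k$. Minimizing over the scale of $t$ gives $(1\pm\delta)\sum_jt_j=kn$. Up to a constant that depends on neither $z$ nor $\delta$, the minimum is
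\[
n\big[E(z)+k\log(1\pm\delta)+o(1)\big].
\]
For small $\delta$ and large $n$, the minimum of $\hat F$ over each set $\{z_{2l-2}\le z\le z_{2l}\}$ is therefore attained in the interior. Now apply Lemma~\ref{lem:reduce}.
\end{proof}

\begin{theorem}\label{thm:two}
Suppose that either
\begin{enumerate}
\item[(i)] $c_*<c<1$ and $k$ is sufficiently large, depending on $c$, or
\item[(ii)] $0.95\le c<1$ and $k\ge3$.
\end{enumerate}
Then there is $\gamma=\gamma(k,c)\in(0,1)$ with the following property. If $H_0$ is true, $n_1=\dots=n_k=n\to\infty$, $p/n\to c$, $\Sigma_1=\gamma^2I$ and $\Sigma_2=\dots=\Sigma_k=I$, then the likelihood has at least two local maxima with probability tending to one. In particular, $c_*$ cannot be replaced by a larger constant in Theorem~\ref{thm:unique}.
\end{theorem}

\begin{proof}
Use $x=z\gamma^2/(1+z\gamma^2)\in(0,1)$ as the variable in Proposition~\ref{prop:criterion}, and put $\eta=\gamma^2/(1-\gamma^2)$. Then $E$ tends to infinity at both ends of $(0,1)$, and
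\begin{equation}\label{eq:Eprime}
\frac{dE}{dx}=\frac{k}{x+\eta}-D(x),\qquad
D(x)=\frac{k-1}{x}+\frac{k-1}{(k-1)\eps+x}-\frac1{1-x}-\frac1{1+\eps-x}.
\end{equation}
The function $D$ is decreasing. On the interval where it is positive, $dE/dx$ has the sign of $\Psi(x)-\eta$, where $\Psi(x)=k/D(x)-x$. As $x\to0$ we have $\Psi(x)\sim x/(k-1)>0$.

It suffices to find $x_0$ with $D(x_0)>0$ and $\Psi'(x_0)<0$. For then there are $x_1<x_2$ in this interval and $\eta>0$ with $\Psi(x_1)>\eta>\Psi(x_2)$: take both points near $x_0$ if $\Psi(x_0)>0$, and otherwise take $x_1$ small and $x_2=x_0$. For this $\eta$, the maximum of $E$ on $[x_1,x_2]$ exceeds its values at both endpoints. Proposition~\ref{prop:criterion} then applies with $J=2$.

\emph{Case (i).} Here $\eps<\eps_*$, so $\Gamma(\eps,h)<0$ for some $h\in(0,1)$. Let $x_0=1-h$. Clearly $D(x_0)>0$ for large $k$. As $k\to\infty$,
\[
k\Psi(x)\to x-x^2\Big(\frac1\eps-\frac1{1-x}-\frac1{1+\eps-x}\Big),
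\]
and the derivatives converge as well. The derivative of the limit at $x_0$ is
\[
\frac1{h^2}+\frac{(1-h)^2}{(\eps+h)^2}-\frac{2h(1-h)}{\eps(\eps+h)}
=\frac{\Gamma(\eps,h)}{\eps h^2(\eps+h)^2}<0.
\]

\emph{Case (ii).} Here $\eps\le1/19$. Let $x_0=2\eps$, $l=k-1\ge2$ and $s=2l/(l+2)$, so that $s\ge1$ and $s^2/l\le1/2$. With $r_1=2\eps/(1-2\eps)\le2/17$ and $r_2=2\eps/(1-\eps)\le1/9$,
\[
x_0D(x_0)=l+s-r_1-r_2>0,\qquad -x_0^2D'(x_0)=l+s^2/l+r_1^2+r_2^2.
\]
The inequality $\Psi'<0$ is equivalent to $D^2+kD'>0$. It holds at $x_0$ because
\begin{align*}
(l+s-0.23)^2-(l+1)(l+s^2/l+0.027)
&\ge l(2s-1.487)-0.46s-0.475\\
&\ge3.54s-3.449>0.\qedhere
\end{align*}
\end{proof}

More maxima appear if the eigenvalues of $\Sigma_1$ lie on several scales.

\begin{theorem}\label{thm:many}
For every $J\ge1$ there are $c_J<1$ and a finitely supported distribution $\nu$ on $(0,1)$ with the following property. Suppose $H_0$ is true, $k=3$, $n_1=n_2=n_3=n\to\infty$ and $p/n\to c\in[c_J,1)$. If $\Sigma_2=\Sigma_3=I$ and the eigenvalue distribution of $\Sigma_1$ converges weakly to $\nu$, then the likelihood has at least $J$ local maxima with probability tending to one.
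\end{theorem}

\begin{proof}
Let $\beta=256$ and $N=\sum_{l=1}^{J+1}\beta^l$. Let $\nu$ put mass $\beta^l/N$ at $\beta^{-2l}$ for $l=1,\dots,J+1$. Take $c_J=2N/(2N+1)$, so that $2\eps N\le1$. Up to an additive constant,
\[
E(z)=-2\log\phi(z)+3\log(1+1/z)-\log(1+\eps-x(z)),
\]
where
\[
\phi(z)=\frac{N(2\eps+x(z))}{\sqrt z}
=\frac{2\eps N}{\sqrt z}+\sum_{l=1}^{J+1}\Big(\frac{\sqrt z}{\beta^l}+\frac{\beta^l}{\sqrt z}\Big)^{-1}.
\]
Put $z_i=\beta^{i+1}$ for $0\le i\le2J$. For odd $i$, one term of the sum equals $1/2$, so $\phi(z_i)\ge1/2$. For even $i$, the sum is at most $2\beta^{-1/2}/(1-1/\beta)<3/16$, so $\phi(z_i)\le1/4$. The bound on the sum at $z_{2J}$ also gives $x(z_i)\le x(z_{2J})\le3/256$. The last two terms of $E$ thus contribute at most $0.03$ in absolute value at each $z_i$. Since $2\log2>0.06$, Proposition~\ref{prop:criterion} applies.
\end{proof}

We end with the example from the introduction, in which $k=3$, $c=0.95$ and $\gamma^2=1/113$. Here $\eps=1/19$ and $\eta=1/112$. The derivative (\ref{eq:Eprime}) is about $0.119$ at $x=0.07$ and about $-0.059$ at $x=0.13$, so Proposition~\ref{prop:criterion} applies with $J=2$. Three spherical populations with a common mean, one of them with roughly a tenth of the standard deviation of the others, therefore give a multimodal likelihood with probability tending to one.

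\end{document}
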